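\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{Convergence rates of maximizing sequences\\ for Shallow Lake type models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bartaloni constructed an optimum for the shallow lake problem with monotone, convex-concave $C^1$ dynamics from the weak limits of a modified maximizing sequence. We determine how far this can be made quantitative. Every maximizing sequence approaches the set of optima in the discounted $L^1$ norm, but the same hypotheses imply no rate. For any prescribed modulus we construct a dynamics whose optimum, for an interval of initial states, is unique and can be approached more slowly than that modulus, even on a fixed bounded time interval. Another dynamics has a continuum of optima. In both examples the derivative of the dynamics is H\"older continuous of every order less than one, whereas a locally Lipschitz derivative forces a H\"older rate and at most two optima. For $C^3$ dynamics we find the exact order of convergence at every initial state. Every exponent in $(0,1/2]$ occurs, and arbitrarily small exponents occur in the classical lake at suitable values of the parameters.
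\end{abstract}

\noindent\textbf{Key words.} Optimal control, infinite horizon, maximizing sequences, well-posedness, convex-concave dynamics, heteroclinic connection.

\section{Introduction}

This paper is concerned with the nearly optimal controls of the Shallow Lake problem, in which one maximizes
\begin{equation}\label{problem}
\B(x_0;u)=\int_0^{+\infty}e^{-\rho t}\big(\log u(t)-cx^2(t)\big)\dd t,
\qquad \dot x=F(x)+u,\quad x(0)=x_0,
\end{equation}
over positive controls. The problem goes back to \cite{MXZ}. Bartaloni \cite{B1} proved that it has a solution whenever $F$ belongs to a class $\Sc$ of nonincreasing, convex-concave $C^1$ functions, recalled in Definition \ref{def:setting}. He modifies a maximizing sequence by means of two localization lemmas, and reaches by diagonalization a sequence that converges weakly on bounded intervals and has pointwise convergent states. Existence for non-monotone dynamics was obtained later in \cite{B2,KL2}. The value function is studied in \cite{KLS,KL1}, and the state-costate system with its bifurcations in \cite{W,KW1,KW2}.

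The natural strengthening of the convergence result of \cite{B1} is an estimate of
\[
\omega(x_0,\eps):=\text{the supremum of the distances of $\eps$-optimal controls from the set of optima},
\]
distances being taken in $L^1(e^{-\rho t}\dd t)$. This is a modulus of well-posedness in the sense of Tikhonov (see \cite{DZ}). The payoff lost by bounding the control is estimated in \cite{KL1}, but we know of no previous bound on $\omega$, from above or from below. Since the integrand is strictly concave, one may expect $\omega$ to be of order $\sqrt\eps$. We show that the answer depends on the regularity of $F$ as follows.

\begin{itemize}
\item For every $F\in\Sc$ we have $\omega(x_0,\eps)\to0$ as $\eps\to0$ (Proposition \ref{prop:compact}). Within $\Sc$ this convergence can be \emph{arbitrarily slow}, although the optimum is unique and the controls involved are uniformly bounded and bounded away from zero. There can also be a \emph{continuum} of optima. Both phenomena occur for an interval of initial states, with $F'$ H\"older continuous of every order less than one (Theorem \ref{thm:examples}).
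\item If $F'$ is locally Lipschitz, there are at most two optima and $\omega$ is bounded by a positive power of $\eps$. If $F\in C^3$, we determine the \emph{exact order} of $\omega$ at every initial state (Theorem \ref{thm:rates}). It is one of
\[
\eps^{1/2},\qquad \eps^{1/2}\log(1/\eps),\qquad \eps^{\rho/\lambda},\qquad \eps^{\rho/(2\lambda)},
\]
where $\lambda$ is the positive eigenvalue of the state-costate system at the limit of an optimal trajectory.
\item Every exponent in $(0,1/2]$ is attained by a smooth $F\in\Sc$ (Theorem \ref{thm:examples}). The classical lake has arbitrarily small exponents, for small $\rho$ and a suitable weight $c$ (Theorem \ref{thm:classical}).
\end{itemize}
Proposition \ref{prop:compact} and Theorem \ref{thm:rates} hold under hypothesis \eqref{H} below, which involves neither monotonicity nor convexity.

The difficulty is that the discounted norm does not force a trajectory to stay near the optimal one, so the second variation does not decide the question. Suppose that the optimal trajectory tends to a steady state from which a heteroclinic orbit, also optimal, departs. A small push at a late time moves the state onto this orbit, and from then on the state travels far away with no further loss. The rate results from comparing the price of the push with the time needed to escape. Our argument can be summarized as
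\[
\text{loss identity}\ \longrightarrow\ \text{optimal feedback near a steady state}\ \longrightarrow\ \text{escape times}.
\]
The identity is the usual verification formula of dynamic programming. The optimal vector field, and the role of heteroclinic connections in its bifurcations, come from the work of Wagener \cite{W} and Kiseleva and Wagener \cite{KW1,KW2}. We claim no novelty for these, nor for the existence of an optimum. We prove the facts we need about them because our dynamics may be non-smooth or degenerate.

In the model, $x$ is the amount of phosphorus in a lake and $u$ is the load due to agriculture. The classical dynamics is
\begin{equation}\label{classical}
F(x)=-bx+\frac{x^2}{1+x^2},
\end{equation}
which belongs to $\Sc$ when $b\ge3\sqrt3/8$. This includes the values $b=0.65$, $\rho=0.03$ used in \cite{KL1}. For them we find a weight $c$ at which a policy for an initially clean lake can be $\eps$-optimal and yet lie farther than $\eps^{2/11}$ from the unique optimum, for all small $\eps$. This is a special value of $c$, but no estimate with a better exponent holds uniformly as $c$ approaches it (Remark \ref{rem:nearby}).

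\section{The value function and strong compactness}

\begin{definition}\label{def:setting}
Throughout the paper $\rho,c>0$ and
\begin{equation}\label{H}
F\in C^1([0,+\infty)),\quad F(0)=0,\quad |F'|\le b_0\ \text{ for some }b_0,\quad \lim_{x\to+\infty}F(x)=-\infty. \tag{H}
\end{equation}
We write $G:=-F$. The class $\Sc$ of \cite{B1} consists of the functions satisfying \eqref{H} such that $F'\le0$, $F'(0)<0$, $F'$ has a negative limit at $+\infty$, and $F$ is convex in $[0,a]$ and concave in $[a,+\infty)$ for some $a>0$.

Set $\|f\|:=\int_0^{+\infty}e^{-\rho t}|f(t)|\dd t$. The admissible controls form the set
\[
\Lambda:=\{u:\ u>0\text{ a.e.},\ \|u\|<+\infty\}.
\]
The \emph{value function} and the \emph{loss} of a control are
\[
V(x_0):=\sup_{u\in\Lambda}\B(x_0;u),\qquad \Ls(x_0;u):=V(x_0)-\B(x_0;u).
\]
We denote by $\Opt(x_0)$ the set of controls with zero loss, and we define
\[
\omega(x_0,\eps):=\sup\Big\{\inf_{u_*\in\Opt(x_0)}\|u-u_*\|:\ u\in\Lambda,\ \Ls(x_0;u)\le\eps\Big\}.
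\]
\end{definition}

Locally integrable controls with $\|u\|=+\infty$ are admitted in \cite{B1}, where they have payoff $-\infty$, so leaving them out changes nothing. The states associated with $u,u_n,u_*$ are denoted by $x,x_n,x_*$. The letters $C,\gamma$ stand for positive constants which may depend on the data and on the initial state, but not on $\eps$ or on the competing control. The symbol $\asymp$ means that the ratio of the two sides lies between two such constants.

\begin{rem}
Since $\dot x\ge-b_0x+u$, states are positive for $t>0$ and
$\|x^2\|\ge\rho\|x\|^2\ge\rho(\rho+b_0)^{-2}\|u\|^2$. Together with $\log^+u\le u$, this gives
\begin{equation}\label{apriori}
\|u\|+\|\log^-u\|+\frac c2\|x^2\|\le\frac{2(\rho+b_0)^2}{c\rho}-\B(x_0;u).
\end{equation}
Bounded controls have bounded states, so $V$ is finite. By Gronwall's inequality, two states with the same initial value satisfy
\begin{equation}\label{gronwall}
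\max_{[0,T]}|x_1-x_2|\le e^{b_0T}\max_{t\le T}\Big|\int_0^t(u_1-u_2)\dd s\Big|.
\end{equation}
Finally, concatenation of controls shows that
\[
\Ls_T(x_0;u):=V(x_0)-\int_0^Te^{-\rho t}(\log u-cx^2)\dd t-e^{-\rho T}V(x(T))\ \ge\ 0,
\]
and we have
\begin{equation}\label{dpp}
\Ls(x_0;u)=\Ls_T(x_0;u)+e^{-\rho T}\Ls\big(x(T);u(T+\cdot)\big).
\end{equation}
\end{rem}

We shall use the following functions, the last one being defined where $G>0$:
\begin{gather*}
H(x,p):=\max_{k>0}\big\{\log k-cx^2-p(k-G(x))\big\}=-\log p-1+pG(x)-cx^2\qquad(p>0),\\
\phi(r):=r-1-\log r,\qquad \ell(x):=\log G(x)-cx^2.
\end{gather*}
Note that $H(x,p)=\ell(x)+\phi(pG(x))$ where $G>0$. The constant control $G(x)$ shows that $\rho V\ge\ell$ there. Since $\phi(r)\ge(\sqrt r-1)^2$, we also have
\begin{equation}\label{phi}
|r-1|\le\phi(r)+2\sqrt{\phi(r)},\qquad r\le2+2\phi(r).
\end{equation}

Estimates like the next ones appear in \cite{KLS,KL1}. The first step of the proof is Lemma 3.4 of \cite{KLS}.

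\begin{lemma}\label{lem:V}
$V$ is locally Lipschitz in $[0,+\infty)$. There is $N>0$ such that, at every point $x>0$ where $V$ is differentiable,
\[
-V'(x)\ge1/N,\qquad \rho V(x)\ge H(x,-V'(x)).
\]
\end{lemma}

\begin{proof}
Let $0\le\xi_1<\xi_2$. Under a common control, the states starting from these points have difference at least $e^{-b_0t}(\xi_2-\xi_1)$ and sum at least $e^{-b_0t}(\xi_2+\xi_1)$. Hence $V(x)+cx^2/(\rho+2b_0)$ is nonincreasing.

Now let $\xi_1,\xi_2$ range in a bounded set and let $\Ls(\xi_1;u)\le1$. By \eqref{apriori} and Jensen's inequality, $\gamma\le\int_0^1u\dd t\le C$. Put $\sigma:=e^{b_0}(\xi_2-\xi_1)/\gamma$, and assume, as we may, that $\sigma\le1/2$. Start from $\xi_2$ with the control $(1-\sigma)u$. As long as the gap $\Delta$ between the two states is positive, $\dot\Delta\le b_0\Delta-\sigma u$. So they meet by time $1$, and from then on we use $u$. This yields
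\[
V(\xi_2)\ge\B(\xi_1;u)-|\log(1-\sigma)|-C(\xi_2-\xi_1),
\]
and the Lipschitz property follows by taking the supremum over $u$.

Letting $T\to0$ in $\Ls_T/T\ge0$, for all constant controls, we obtain $p:=-V'(x)>0$ and $\rho V(x)\ge H(x,p)$. If $x\ge1$, then $p\ge2c/(\rho+2b_0)$ by the first step. If $x\le1$ and $p\le1$, then $-\log p\le\rho V(0)+1+b_0+c$.
\end{proof}

\begin{rem}\label{rem:delta}
For $u\in\Lambda$ the function $V(x(\cdot))$ is locally absolutely continuous, so
\[
\Ls_T(x_0;u)=\int_0^Te^{-\rho t}\delta\dd t,\qquad
\delta:=\rho V(x)-\frac{\mathrm d}{\mathrm dt}V(x)-\log u+cx^2 .
\]
An absolutely continuous function has zero derivative almost everywhere on the preimage of a null set. Hence, for almost every $t$, one of the following holds:
\begin{itemize}
\item[a)] $\dot x=0$, $u=G(x)$ and $\delta=\rho V(x)-\ell(x)$;
\item[b)] $V$ is differentiable at $x(t)$ and, with $p=-V'(x(t))$,
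\begin{equation}\label{delta}
\delta=\rho V(x)-H(x,p)+\phi(pu).
\end{equation}
\end{itemize}
In case a), formula \eqref{delta} holds for every $p>0$. In both cases $\delta\ge0$. By \eqref{dpp}, \eqref{phi} and Lemma \ref{lem:V},
\begin{equation}\label{ui}
\|\delta\|\le\Ls(x_0;u),\qquad u\le b_0x+2N(1+\delta)\quad\text{a.e.}
\end{equation}
\end{rem}

\begin{proposition}\label{prop:compact}
Every maximizing sequence has a subsequence converging in the norm $\|\cdot\|$ to an optimal control. In particular $\Opt(x_0)\ne\emptyset$ and $\omega(x_0,\eps)\to0$ as $\eps\to0$. Moreover $\omega(x_0,\eps)\le C(1+\eps)$ for all $\eps>0$.
\end{proposition}

\begin{proof}
Let $(u_n)$ be maximizing. Then $\|x_n^2\|$ is bounded and $\|\delta_n\|\to0$. By \eqref{ui}, $(u_n)$ is uniformly integrable for the finite measure $e^{-\rho t}\dd t$, so along a subsequence $u_n\rightharpoonup u_*\ge0$ in $L^1(e^{-\rho t}\dd t)$. By \eqref{gronwall} the states converge locally uniformly, whence $\|x_*^2\|\le\liminf\|x_n^2\|$.

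The functional $I(u):=\int_0^{+\infty}e^{-\rho t}\log u\dd t$ is concave on the nonnegative cone. It is strongly upper semicontinuous, by Fatou's lemma applied to $u-\log u$, and therefore weakly upper semicontinuous. It follows that $u_*$ is admissible and optimal, and that $I(u_n)\to I(u_*)$.

Strong convergence now comes from strict concavity, in the manner of \cite{Vi}. Since $(u_n+u_*)/2\rightharpoonup u_*$,
\[
\limsup_n\int_0^{+\infty}e^{-\rho t}\log\frac{u_n+u_*}{2\sqrt{u_nu_*}}\dd t\le0 .
\]
The integrand is nonnegative, so a further subsequence satisfies $u_n/u_*\to1$ almost everywhere. Vitali's theorem gives $\|u_n-u_*\|\to0$. The last assertion follows from \eqref{apriori}.
\end{proof}

\section{Optimal feedback lemmas}

\begin{lemma}\label{lem:EL}
Every $u_*\in\Opt(x_0)$ has a positive representative in $C^1([0,+\infty))$, and $p:=1/u_*$ satisfies
\begin{equation}\label{EL}
\dot p=(\rho+G'(x_*))p-2cx_*,\qquad \rho V(x_*)=H(x_*,p).
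\end{equation}
Moreover $u_*\le N$ wherever $\dot x_*\ne0$, and $x_*$ is bounded. If $V$ is differentiable at $x_0>0$, then $p(0)=-V'(x_0)$.
\end{lemma}

\begin{proof}
We have $\delta=0$ almost everywhere. According to the two cases of Remark \ref{rem:delta},
\begin{equation}\label{twocases}
p=e^{-\rho V(x_*)-cx_*^2}\qquad\text{or}\qquad p=-V'(x_*),
\end{equation}
and in both cases $\rho V(x_*)=H(x_*,p)$. Thus $u_*$ and $p$ are bounded on bounded intervals. For $\chi\in C_c^\infty((0,+\infty))$ and small $|\sigma|$, the curve $x_*+\sigma\chi$ is then the state of an admissible control. Differentiating the payoff at $\sigma=0$ gives the first equation in \eqref{EL} in the sense of distributions, and the regularity follows.

By Lemma \ref{lem:V} and continuity, $u_*\le N$ where $\dot x_*\ne0$. So $x_*$ can increase only where $G<N$, and it is bounded. Finally, if $V'(x_0)$ exists, differentiate $\Ls_T=0$ at $T=0$. We find that the right side of \eqref{delta} vanishes at $t=0$, and this forces $-V'(x_0)u_*(0)=1$.
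\end{proof}

Since $H(x,\cdot)$ is strictly convex, the optimal controls at $x$ have at most two initial values.

\begin{definition}
We call $U(x)$ the largest initial value of an optimal control at $x$. The \emph{optimal vector field} is $g:=U-G$, and $Z:=\{g=0\}$ is the set of \emph{optimal steady states}. Where $G>0$ we put
\[
E:=\rho V-\ell,\qquad \psi(x):=\frac{\rho+G'(x)}{G(x)}-2cx .
\]
\end{definition}

By Lemma \ref{lem:EL}, $\rho V=H(\cdot,1/U)$ everywhere, and $V'=-1/U$ at the points of differentiability in $(0,+\infty)$. Therefore, where $G>0$,
\begin{equation}\label{E}
E=\phi(G/U),\qquad E'=-\psi+\frac{\rho g}{GU}\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{lem:feedback}
\emph{i)} A point $\bar x$ belongs to $Z$ if and only if $G(\bar x)>0$ and the constant control $G(\bar x)$ is optimal at $\bar x$. In that case
\begin{equation}\label{steady}
\rho+G'(\bar x)=2c\bar xG(\bar x).
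\end{equation}

\emph{ii)} $U$ is bounded and $1/U$ is locally bounded. The function $g$ is continuous at the points of $Z$, and $|g|$ is bounded away from zero near every other point.

\emph{iii)} Every optimal trajectory solves $\dot x_*=g(x_*)$ for all $t>0$, is monotone, and tends to a point of $Z$.

\emph{iv)} For every $u\in\Lambda$ we have $\delta=\phi(u/U(x))$ almost everywhere, and
\begin{equation}\label{identity}
\big\|\phi\big(u/U(x)\big)\big\|\le\Ls(x_0;u),\qquad\text{with equality if $x$ is bounded.}
\end{equation}
\end{lemma}

\begin{proof}
i) By \eqref{E}, both conditions mean that $G(\bar x)>0$ and $E(\bar x)=0$. Equation \eqref{steady} is \eqref{EL} for the constant control.

ii) We have $U\le N$ outside $Z$, and $Z$ is bounded by \eqref{steady}. The bound on $1/U$ follows from \eqref{twocases} as $t\to0$. The continuity of $g$ at the points of $Z$ follows from \eqref{E}. If $\xi_n\to\xi$ and $g(\xi_n)\to0$, then $G(\xi)=\lim U(\xi_n)>0$ and $E(\xi)=0$, so $\xi\in Z$.

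iii) Follow $u_*$ up to time $t>0$, and continue with an optimal control whose initial value is $U(x_*(t))$. The result is optimal, hence continuous, so $u_*(t)=U(x_*(t))$. A $C^1$ solution of a scalar autonomous equation is monotone, since a level crossed with nonzero speed cannot be met a second time. As $x_*$ is bounded, it converges, and $\dot x_*\to0$ along a sequence of times. By ii) the limit lies in $Z$.

iv) The set $\{g>0\}$ contains a right neighbourhood of each of its points, so it is Borel. Since the sign of $g$ selects the root of $\rho V=H(x,1/U)$, the function $U$ is Borel. Now use \eqref{delta} with $p=1/U(x)$. If $x$ is bounded, then $\Ls_T\to\Ls$ as $T\to+\infty$.
\end{proof}

\begin{rem}\label{rem:defect}
The \emph{defect} of a control is $d:=u-U(x)=\dot x-g(x)$. By \eqref{phi} and \eqref{identity}, if $\Ls(x_0;u)\le\eps\le1$, then
\begin{equation}\label{defect}
|d|\le C(\delta+\sqrt\delta),\qquad \|\delta\|\le\eps,\qquad \|d\|\le C\sqrt\eps .
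\end{equation}
Conversely, if $x$ stays in a fixed bounded set and $|d|$ is uniformly small, then
\begin{equation}\label{converse}
\Ls(x_0;u)\le C\|d^2\|.
\end{equation}
\end{rem}

\begin{lemma}\label{lem:local}
Let $\bar x\in Z$. Put $M(y):=-\int_{\bar x}^{\bar x+y}\psi$ and $\bar M(y):=\max_{0\le s\le1}|M(sy)|$. For small $|y|$,
\[
g(\bar x+y)^2\asymp E(\bar x+y),\qquad |E(\bar x+y)-M(y)|\le C|y|\big(\bar M(y)+y^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The first relation follows from $E=\phi(1-g/U)$. Let $\bar E(y):=\max_{0\le s\le1}E(\bar x+sy)$. Integration of \eqref{E} gives $|E-M|\le C|y|\bar E^{1/2}$. Hence $\bar E\le\bar M+C|y|\bar E^{1/2}$, which implies $\bar E\le2\bar M+Cy^2$.
\end{proof}

\begin{rem}\label{rem:lip}
By \eqref{EL}, optimal trajectories solve
\begin{equation}\label{second}
\ddot x=A(x,\dot x),\qquad A(x,v):=(v+G)\big(2cx(v+G)-\rho-G'\big)-G'v ,
\end{equation}
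and $(\bar x,0)$ is an equilibrium for every $\bar x\in Z$.

Suppose that $F'$ is locally Lipschitz. Then so is $A$, and an optimal control is determined by its initial value. Hence there are at most two optima at each point. At a point of $Z$ the only one is the constant, since $H(\bar x,\cdot)$ attains the value $\ell(\bar x)$ only once. A nonconstant optimal trajectory has $\dot x_*\ne0$ for all $t\ge0$: at a zero of $\dot x_*$ we would have $E=0$ by \eqref{EL}, and thus an equilibrium. Also $M(y)=O(y^2)$ by \eqref{steady}, so Lemma \ref{lem:local} gives
\begin{equation}\label{glinear}
|g(x)|\le C|x-\bar x|\qquad\text{near }\bar x\in Z.
\end{equation}

Suppose that $F\in C^3$. Then $A_v(\bar x,0)=\rho$ and $A_x(\bar x,0)=\kappa$, where
\begin{equation}\label{kappa}
\kappa:=\big(2cG^2+G'(\rho+G')-GG''\big)(\bar x)=-G(\bar x)^2\psi'(\bar x).
\end{equation}
Integrating \eqref{E} and expanding with the help of \eqref{glinear}, we find
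\begin{equation}\label{gsquare}
g(\bar x+y)^2=\kappa y^2+2\rho\int_{\bar x}^{\bar x+y}g+O(|y|^3).
\end{equation}
\end{rem}

\begin{definition}
Let $F\in C^3$ and $\bar x\in Z$. Put $q(r):=\kappa+\rho r-r^2$. When $\kappa\ge0$ we set
\[
\lambda:=\frac\rho2+\sqrt{\frac{\rho^2}4+\kappa}\ \ge\rho,\qquad \mu:=\lambda-\rho,\qquad\text{so that}\quad q(r)=(r+\mu)(\lambda-r).
\]
The right or left side of $\bar x$ is \emph{fast} if $\limsup g(x)/(x-\bar x)\ge\rho$ as $x\to\bar x$ from that side. We call $\bar x$ \emph{critical} if it has a fast side.
\end{definition}

\begin{lemma}\label{lem:fast}
Let $F\in C^3$ and $\bar x\in Z$.

\emph{i)} If $\bar x$ is critical, then $\kappa\ge0$, and $g(\bar x+y)=\lambda y+O(y^2)$ on each fast side.

\emph{ii)} If $\kappa>0$ and $g\ge0$ in a right neighbourhood of $\bar x$, then $\bar x$ is critical.
\end{lemma}

\begin{proof}
The function $w(y):=g(\bar x+y)/y$ is bounded near $0$, by \eqref{glinear}.

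i) We treat the right side, the other being symmetric. Let $w^+:=\limsup_{y\downarrow0}w\ge\rho$. From \eqref{gsquare} we get $(w^+)^2\le\kappa+\rho w^+$, so $\kappa\ge0$. Along optimal trajectories near $\bar x$, equation \eqref{second} gives $\dot w=q(w)+O(y)$, with a uniform remainder. Since $q(\rho/2)>0$, there is $\eta>0$ such that an optimal trajectory starting with $0<y<\eta$ and $w>\rho/2$ keeps $w>\rho/2$ until $y=\eta$. Such trajectories start arbitrarily close to $\bar x$. Hence $w$ is $C^1$ and larger than $\rho/2$ in all of $(0,\eta)$, where
\[
yw'=\frac{w+\mu}{w}(\lambda-w)+O(y).
\]
As $\mu\ge0$, the function $\zeta:=|w-\lambda|$ satisfies $(y\zeta)'\le Cy$ almost everywhere. Integrating from $0$ gives $\zeta\le Cy$.

ii) Let $w^-:=\liminf_{y\downarrow0}w\ge0$. From \eqref{gsquare} we get $q(w^-)\le0$. Since $\mu>0$, this forces $w^-\ge\lambda$.
\end{proof}

Thus, on a fast side, the graph of $g$ is an orbit of \eqref{second} issuing from $(\bar x,0)$. By Lemma \ref{lem:feedback} it ends at another equilibrium, so it is heteroclinic. The next lemma describes the orbits that arrive at a steady state.

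\begin{lemma}\label{lem:incoming}
Let $F'$ be locally Lipschitz. Let $x_*$ be a nonconstant optimal trajectory with limit $\bar x$, and let $J$ be the open interval with endpoints $x_0,\bar x$. Then $g$ is $C^1$ in $J$, with bounded derivative. If $F\in C^3$, then $\kappa\ge0$ and $g'(x)\to-\mu$ as $x\to\bar x$ in $J$. If moreover $\mu>0$, then
\[
|\dot x_*(t)|\asymp|x_*(t)-\bar x|\asymp e^{-\mu t}.
\]
\end{lemma}

\begin{proof}
Let $v:=\dot x_*$. Since $g(x_*)=v\ne0$ for $t>0$, $g$ is $C^1$ in $J$ and $g'(x_*)=\dot v/v=:r$. By \eqref{second}, $|\ddot v|\le C(|v|+|\dot v|)$ almost everywhere, so $|\dot r+r^2|\le C(1+|r|)$. Hence $\dot r\le-r^2/2$ whenever $|r|$ is large. This bounds $r$ from above. It also bounds $r$ from below, because $r$ would otherwise reach $-\infty$ in finite time.

If $F\in C^3$, then $\dot r=q(r)+O(|x_*-\bar x|+|v|)$, and the remainder tends to zero. A level which is not a zero of $q$ can eventually be crossed in one direction only. So $r$ converges, necessarily to a zero of $q$. The limit is nonpositive because $v\to0$. Hence $\kappa\ge0$ and $r\to-\mu$.

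If $\mu>0$, the remainder decays exponentially, and for large $t$
\[
r+\mu=-\frac{\mathrm d}{\mathrm dt}\log(\lambda-r)+O(e^{-\gamma t}).
\]
Thus $\int_0^{+\infty}(r+\mu)\dd t$ converges, and $e^{\mu t}|v(t)|$ has a positive finite limit.
\end{proof}

\section{Exact rates of convergence}

Let $F\in C^3$, let $u_*\in\Opt(x_0)$, and let $\bar x$ be the limit of its trajectory. We define
\[
\Omega_{u_*}(\eps):=
\begin{cases}
\eps^{1/2}&\text{if $\bar x$ is not critical},\\
\eps^{\min\{1/2,\;\rho/\lambda\}}&\text{if $\bar x$ is critical and $x_0\ne\bar x$},\\
\eps^{\rho/(2\lambda)}&\text{if $x_0=\bar x$ is critical and $\lambda>\rho$},\\
\eps^{1/2}\log(1/\eps)&\text{if $x_0=\bar x$ is critical and $\lambda=\rho$}.
\end{cases}
\]

\begin{theorem}\label{thm:rates}
Assume \eqref{H} and let $x_0\ge0$.

\emph{i)} If $F'$ is locally Lipschitz, then $\Opt(x_0)$ has at most two elements, and $\omega(x_0,\eps)=O(\eps^\theta)$ as $\eps\to0$, for some $\theta>0$.

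\emph{ii)} If $F\in C^3$, then
\[
\omega(x_0,\eps)\asymp\max_{u_*\in\Opt(x_0)}\Omega_{u_*}(\eps)\qquad\text{as }\eps\to0 .
\]
\end{theorem}

\begin{proof}
The optima were counted in Remark \ref{rem:lip}. We use Lemma \ref{lem:app} of the Appendix and the function $\Phi_\alpha(\sigma)$ defined there, which equals $\sigma$, $\sigma\log(1/\sigma)$ or $\sigma^{\rho/\alpha}$ according as $\alpha<\rho$, $\alpha=\rho$ or $\alpha>\rho$. In Steps 1--3, $u$ is a control with loss at most $\eps$, and $\eps$ is small.

\medskip
\emph{Step 1: upper bound for $x_0=\bar x\in Z$.} There are $\alpha,K>0$ and $\eta\in(0,1]$ such that
\[
\operatorname{sign}(y)\,g(\bar x+y)\le\alpha|y|(1+K|y|)\qquad\text{for }|y|\le\eta .
\]
In case i) this holds for some $\alpha$, by \eqref{glinear}. In case ii) we can take $\alpha<\rho$ if $\bar x$ is not critical, and $\alpha=\lambda$ if it is, by Lemma \ref{lem:fast}. Put $D:=\min\{|x-\bar x|,\eta\}$ and $\tilde D:=D/(1+KD)$. Almost everywhere,
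\[
\dot{\tilde D}\le\frac{\alpha D(1+KD)+|d|}{(1+KD)^2}\le\alpha\tilde D+|d|,\qquad |u-G(\bar x)|\le|d|+C\tilde D .
\]
The second inequality uses \eqref{glinear} and the boundedness of $U$. By \eqref{defect} and Lemma \ref{lem:app}, $\omega(\bar x,\eps)\le C\Phi_\alpha(\sqrt\eps)$, as required.

Combining this with the last assertion of Proposition \ref{prop:compact}, we obtain
\begin{equation}\label{allscales}
\omega(\bar x,s)\le C(s^\beta+s)\qquad\text{for all }s>0,
\end{equation}
for some $\beta\in(0,1/2]$. In case ii) we may take $\beta=1/2$ if $\bar x$ is not critical. If it is critical, we may take $\beta=\rho/(2\lambda)$ when $\lambda>\rho$, and $\beta=1/4$ when $\lambda=\rho$.

\medskip
\emph{Step 2: upper bound for $x_0\notin Z$.} Let $u_*$ be an optimum nearest to $u$. By Proposition \ref{prop:compact} and \eqref{gronwall}, $\max_{[0,1]}|x-x_*|\to0$ as $\eps\to0$, uniformly in $u$. We assume that $x_*$ increases to $\bar x$, the decreasing case being symmetric. Let $T\in(1,+\infty]$ be the first time at which $x=\bar x$, and let $S:=\{t\in[0,1]:x(t)\le x_0\}$.

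The field $g$ may jump at $x_0$, so we first show that
\begin{equation}\label{S}
|S|\le C\|d\|.
\end{equation}
This is trivial if $x_0=0$. Otherwise $|g|\ge\gamma$ near $x_0$, and $g$ has constant sign in some open left neighbourhood of $x_0$. Indeed, if $g(\xi)>0$ for some $\xi<x_0$ close to $x_0$, an optimal trajectory from $\xi$ sweeps $(\xi,x_0)$, and so $g>0$ there. Let $S':=\{t\in S:x(t)<x_0\}$. Since $x(0)=x_0<x(1)$, we have $\int_{S'}\dot x\dd t=0$, whence $\gamma|S'|\le\int_{S'}|d|\dd t$. Almost everywhere in $S\setminus S'$ we have $\dot x=0$, so $|d|=|g(x_0)|\ge\gamma$. This proves \eqref{S}.

Fix $0<\eta<\min\{1,x_*(1)-x_0\}$. Put $D:=\min\{|x-x_*|,\eta\}$ up to time $T$, and $D:=D(T)$ afterwards. If $t<T$, $t\notin S$ and $D(t)<\eta$, then both $x(t)$ and $x_*(t)$ lie in $J=(x_0,\bar x)$, where $g$ and $U$ are Lipschitz. Hence there is $L>0$ such that, with $f:=|d|+C\mathbf 1_S$,
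\begin{equation}\label{Dineq}
\dot D\le LD+f\quad\text{a.e. in }(0,+\infty),\qquad |u-u_*|\le CD+f\quad\text{a.e. in }(0,T).
\end{equation}
Here $\|f\|\le C\sqrt\eps$, so $\|D\|\le C\Phi_L(\sqrt\eps)$.

In case ii) we have $g'\le\rho/2$ in $J$ near $\bar x$. If $\eta$ is fixed small enough, $L$ can therefore be replaced by $\rho/2$ for $t$ larger than a fixed time $T_1$. Lemma \ref{lem:app}, applied to $e^{-L\min\{t,T_1\}}D(t)$, then gives $\|D\|\le C\sqrt\eps$.

For $t>T$ we have $|u_*(t)-G(\bar x)|\le C|x_*(T)-\bar x|\le CD(t)$. By \eqref{dpp}, the loss of $u(T+\cdot)$ at $\bar x$ is at most $e^{\rho T}\eps$. Using \eqref{allscales} we conclude that
\begin{equation}\label{split}
\|u-u_*\|\le C\big(\|D\|+\sqrt\eps\big)+Ce^{-(1-\beta)\rho T}\eps^\beta ,
\end{equation}
where the last term is absent if $T=+\infty$. This proves i), and also the upper bound in ii) unless $\bar x$ is critical and $T<+\infty$.

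\medskip
\emph{Step 3: a critical state cannot be reached early.} Let $\nu:=\mu$ if $\lambda>\rho$, and $\nu:=\rho/2$ if $\lambda=\rho$. By Lemma \ref{lem:incoming}, $\dot x_*(t)\ge\gamma e^{-\nu t}$. Define $h$ on $[0,\bar x]$ by
\[
h=1\ \text{ in }[0,x_0],\qquad h(x_*(t))=e^{-\nu t},\qquad h(\bar x)=0 .
\]
In $J$ we have $h'g=-\nu h$, so $h$ is Lipschitz, and $\frac{\mathrm d}{\mathrm dt}h(x)\ge-\nu h(x)-C|d|$ almost everywhere in $(0,T)$. Integrate, then use \eqref{defect} and the Cauchy--Schwarz inequality:
\[
1\le C\int_0^Te^{\nu t}|d|\dd t\le C\big(e^{(\nu+\rho)T}\eps+e^{(\nu+\rho/2)T}\sqrt\eps\big).
\]
Hence $e^{(\rho+2\nu)T}\eps\ge\gamma$. The last term of \eqref{split} is thus bounded by a constant times $\eps$ raised to the power
\[
\beta+\frac{(1-\beta)\rho}{\rho+2\nu}.
\]
This power equals $\rho/\lambda$ if $\lambda>\rho$, and $5/8$ if $\lambda=\rho$. All the upper bounds are proved.

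\medskip
\emph{Step 4: lower bounds.} Fix $u_*\in\Opt(x_0)$. We prescribe a trajectory and take $u:=\dot x+G(x)$. The controls so obtained tend to $u_*$ in norm, so eventually $u_*$ is their nearest optimum.

First take $x=x_*+\sigma\chi$, with a fixed nonzero $\chi\in C_c^\infty((1,2))$ and $\sigma\downarrow0$. By Lemma \ref{lem:incoming} or by \eqref{glinear}, $|d|\le C\sigma$. The loss is at most $C\sigma^2$ by \eqref{converse}, and $\|u-u_*\|\ge\gamma\sigma$ by \eqref{gronwall}. So $\omega(x_0,\eps)\ge\gamma\sqrt\eps$ in every case.

Now let $\bar x$ be critical, with the right side fast, say. On that side
\[
U(\bar x+y)-G(\bar x)=(\lambda+G'(\bar x))y+O(y^2),
\]
and $\lambda+G'(\bar x)>0$ by \eqref{steady}. Fix a small $\eta$ such that both $g(\bar x+y)$ and $U(\bar x+y)-G(\bar x)$ are at least $\gamma y$ for $0<y\le2\eta$. By Lemma \ref{lem:fast}, $1/g(\bar x+y)=1/(\lambda y)+O(1)$. So the increasing optimal trajectory from $\bar x+\sigma$ satisfies $y(t)\asymp\sigma e^{\lambda t}$ until it reaches $\bar x+\eta$, at the time
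\[
\tau_\sigma=\lambda^{-1}\log(1/\sigma)+O(1).
\]
It then spends in $[\bar x+\eta,\bar x+2\eta]$ a time which does not depend on $\sigma$.

If $x_0=\bar x$, move linearly to $\bar x+\sigma$ in unit time, and continue along this trajectory. The loss is at most $C\sigma^2$, while
\[
\|u-u_*\|\ge\gamma\int_0^{\tau_\sigma}\sigma e^{(\lambda-\rho)t}\dd t\asymp\Phi_\lambda(\sigma).
\]
This settles the last two cases in the definition of $\Omega_{u_*}$.

If $x_0\ne\bar x$, we may assume that $\lambda>\rho$. The trajectory $x_*$ arrives from the left, because $g>0$ on the right. For large $T$ let $\sigma:=\bar x-x_*(T)\asymp e^{-\mu T}$. Follow $x_*$ until time $T$, move linearly to $\bar x+\sigma$ in unit time, and continue as before. By \eqref{glinear} and \eqref{converse},
\[
\Ls(x_0;u)\le Ce^{-\rho T}\sigma^2\le Ce^{-(2\lambda-\rho)T}.
\]
Since $u_*(t)\to G(\bar x)$, the difference $|u-u_*|$ is bounded away from zero while $x$ crosses $[\bar x+\eta,\bar x+2\eta]$. Hence
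\[
\|u-u_*\|\ge\gamma e^{-\rho(T+\tau_\sigma)}\asymp e^{-\rho(1+\mu/\lambda)T}=\big(e^{-(2\lambda-\rho)T}\big)^{\rho/\lambda}.
\]
As $T$ is any large number, $\omega(x_0,\eps)\ge\gamma\eps^{\rho/\lambda}$ for all small $\eps$.
\end{proof}

\section{Heteroclinic connections and slow convergence}

We begin with the classical dynamics. Its heteroclinic bifurcations are known from \cite{W,KW1}. Here we need an optimal connection in an explicit range of parameters, together with a lower bound on $\lambda$.

\begin{theorem}\label{thm:classical}
Let $F$ be given by \eqref{classical}, with $b\ge0.6$ and $0<\rho\le0.568-0.82\,b$. There exist $c_*>0$, $\bar x\in(0,1/2)$ and
\[
0<\theta<\frac{2\rho}{\rho+0.3}<\frac12
\]
such that, for $c=c_*$, the optimum is unique at every $x_0\in[0,\bar x]$ and, as $\eps\to0$,
\[
\omega(x_0,\eps)\asymp\eps^{\theta}\quad\text{for }0\le x_0<\bar x,\qquad \omega(\bar x,\eps)\asymp\eps^{\theta/2}.
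\]
\end{theorem}

\begin{proof}
Note that $\rho\le0.076$ and that $G>0$ in $(0,+\infty)$. For every $c$ the optimum at $0$ is unique, because $H(0,\cdot)$ is injective. Its trajectory increases to a point $X(c)\in Z$. By concatenation, the optimum at any point of $(0,X(c))$ is a time shift of this one.

If $\xi\in Z$ and $\xi<2$, the constant control $G(2)$ keeps the state starting from $\xi$ below $2$. Therefore
\begin{equation}\label{compare}
\ell(\xi)=\rho V(\xi)\ge\ell(2).
\end{equation}
We deduce that $1/2\notin Z$, whatever $c$ is. Otherwise \eqref{steady} and the hypothesis on $\rho$ would give
\[
c=\frac{\rho+b-0.64}{b/2-0.2}\le0.36 .
\]
Since $G(2)=4G(1/2)$, this implies $\ell(2)-\ell(1/2)=\log4-3.75\,c>0$, against \eqref{compare}.

For $\xi\le1/2$ we have $G(\xi)\le b/2$, while $G(2)\ge2b/3$. So \eqref{compare} forces $X(c)>1/2$ for small $c$. For large $c$ we have $X(c)<1/2$ by \eqref{steady}, because $(\rho+G')/(2xG)$ is bounded in $[1/2,+\infty)$. Hence
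\[
c_*:=\inf\{c:X(c)<1/2\}\in(0,+\infty).
\]

Suppose that $c_n\to c_*$ and that $u_n$ is optimal at a fixed $x_0$ for the weight $c_n$. By \eqref{apriori}, $\|x_n^2\|$ is bounded, so $(u_n)$ is a maximizing sequence for the weight $c_*$. By Proposition \ref{prop:compact}, a subsequence of $(x_n)$ converges pointwise to an optimal trajectory for $c_*$.

Apply this first with $x_0=0$ and $X(c_n)<1/2$. We get $\bar x:=X(c_*)\le1/2$, hence $\bar x<1/2$. Apply it next with $x_0\in(\bar x,1/2)$ and $c_n<c_*$. The trajectories $x_n$ are increasing, so their limit is nondecreasing. Thus, for $c=c_*$, we have $g\ge0$ in $(\bar x,1/2)$.

It remains to estimate $\kappa$. By \eqref{kappa},
\[
\rho^2/4+\kappa=\big(2cG^2+(G'+\rho/2)^2-GG''\big)(\bar x).
\]
In $[0,1/2]$ we have $-G''=(2-6x^2)/(1+x^2)^3>1/4$. If $\bar x\le1/4$, then $G'(\bar x)\ge b-128/289>0.15$. If $\bar x\ge1/4$, then $G(\bar x)\ge\min\{G(1/4),G(1/2)\}>0.09$. In both cases $\rho^2/4+\kappa>0.15^2$. Hence $\kappa>0$ and $\lambda>\rho/2+0.15>2\rho$. By Lemma \ref{lem:fast}, $\bar x$ is critical, and Theorem \ref{thm:rates} applies with $\theta=\rho/\lambda$.
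\end{proof}

\begin{rem}\label{rem:nearby}
For $b=0.65$ the dynamics belongs to $\Sc$, the theorem covers every $\rho\le0.035$, and $\theta\to0$ as $\rho\to0$.

Nearby weights are affected too. Write $\omega_c$ for the modulus with weight $c$. For $x_0<\bar x$ and $\beta>\theta$,
\[
\sup_{0<\eps\le1}\eps^{-\beta}\omega_c(x_0,\eps)\to+\infty\qquad\text{as }c\to c_*.
\]
Indeed, by the compactness argument above and by uniqueness, the optima and the value at $x_0$ converge to those for $c_*$. So the loss of a fixed control with finite payoff, and its distance from the optima, are continuous at $c_*$. At $c_*$ there are controls with small positive loss for which the ratio between the distance and $\Ls^\beta$ is arbitrarily large.
\end{rem}

The remaining examples rest on a shooting argument. It shows that the convex part of $F$ can be prescribed, and the concave part then chosen so as to create an optimal heteroclinic orbit.

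\begin{lemma}\label{lem:completion}
Let $G_0\in C^1([0,+\infty))$ be concave, nondecreasing and constant in $[a,+\infty)$, with $G_0(0)=0$. Let $\bar x\in(0,a)$ satisfy $\rho+G_0'(\bar x)=2c\bar xG_0(\bar x)$. Then there are $F=-G\in\Sc$ and $z>a$ with the following properties: $G-G_0$ is $C^\infty$ and vanishes in $[0,a]$; $g$ is continuous in $(0,z]$; and
\[
g(\bar x)=g(z)=0,\qquad g>0\ \text{ in }[0,z)\setminus\{\bar x\}.
\]
\end{lemma}

\begin{proof}
Fix a convex $k\in C^\infty$ with $k=0$ in $[0,a]$ and $k'=1$ in $[a+1,+\infty)$. For $s>0$ put $G_s:=G_0+sk$, and define $\ell_s,\psi_s$ accordingly. Then $-G_s\in\Sc$. In $[0,a]$ the function $\rho+G_0'-2cxG_0$ is strictly decreasing, so $\psi_s>0$ in $(0,\bar x)$ and $\psi_s<0$ in $(\bar x,a]$.

Let $R:[0,+\infty)\to(0,1]$ be the inverse of $\phi|_{(0,1]}$, extended by $1$ to negative arguments. Guided by \eqref{E}, consider the equation
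\begin{equation}\label{shoot}
Y'=-\psi_s+\frac{\rho(1-R(Y))}{G_s}=-\ell_s'-\frac{\rho R(Y)}{G_s},\qquad Y(\bar x)=0 .
\end{equation}
The right side is continuous, bounded for $x$ in compact subsets of $[\bar x,+\infty)$ and bounded $s$, and locally Lipschitz in $Y>0$. By Peano's theorem we can fix a solution in $[\bar x,a]$. It does not depend on $s$, and it is positive in $(\bar x,a]$. Its continuation $Y_s$ is unique as long as it stays positive. Let $\Sigma$ be the set of those $s>0$ for which it stays positive in $[a,+\infty)$.

Small values of $s$ belong to $\Sigma$, since $\psi_s<0$ in $[a,+\infty)$ when $\rho+s<2caG_0(a)$. Large values do not, since $Y_s+\ell_s$ decreases and $\ell_s(a+2)\to+\infty$ as $s\to+\infty$. Moreover $\Sigma$ is open. This follows from continuous dependence, because $\psi_s<0$ beyond a point which can be chosen locally uniformly in $s$. Hence $s_*:=\sup\Sigma$ is finite and does not belong to $\Sigma$.

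Take $s_n\in\Sigma$ with $s_n\to s_*$. By the Ascoli--Arzel\`a theorem, a subsequence of $(Y_{s_n})$ converges to a solution $Y\ge0$ of \eqref{shoot} in $[\bar x,+\infty)$, with $s=s_*$. Since $s_*\notin\Sigma$, $Y$ has a first zero $z>a$. We set $G:=G_{s_*}$.

To prove optimality, define $W\in C^1((0,+\infty))$ by $\rho W=\ell+Y$ in $[\bar x,+\infty)$ and $W'=-1/G$ in $(0,\bar x]$. In $[\bar x,+\infty)$ we have $-W'=R(Y)/G$, so $H(x,-W')=\ell+Y=\rho W$. In $(0,\bar x]$ we have
\[
\rho W-H(x,-W')=\rho W-\ell=\int_x^{\bar x}\psi\ge0 .
\]
Thus, along every trajectory,
\[
e^{-\rho t}(\log u-cx^2)\le-\frac{\mathrm d}{\mathrm dt}\big(e^{-\rho t}W(x)\big).
\]
An optimal trajectory from $x_0>0$ stays in a compact subset of $(0,+\infty)$, by Lemma \ref{lem:feedback}. Hence $V\le W$. From every $x_0\in[\bar x,z]$ the feedback $u=G/R(Y)$ has a trajectory which stays in $[\bar x,z]$, and along it the inequality is an equality. So $V=W$ and $g=G(1/R(Y)-1)$ in $[\bar x,z]$.

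Finally, $[0,\bar x)$ does not meet $Z$, by \eqref{steady}. Optimal trajectories starting there are monotone and tend to a point of $Z$, so $g>0$ in $[0,\bar x)$. Therefore $U=G/R(E)$ is continuous in $(0,\bar x]$ as well.
\end{proof}

\begin{theorem}\label{thm:examples}
Let $\rho,c>0$ be arbitrary.

\emph{i)} For every $\theta\in(0,1/2]$ there are $F\in\Sc\cap C^\infty$ and $\bar x>0$ such that $\omega(x_0,\eps)\asymp\eps^\theta$ as $\eps\to0$, for every $x_0\in[0,\bar x)$.

\emph{ii)} There is $F\in\Sc$ which has a continuum of optimal controls at every $x_0\in[0,1]$.

\emph{iii)} Let $\omega_0$ be any positive function with $\omega_0(\eps)\to0$ as $\eps\to0$. There are $F\in\Sc$, $T>0$ and a compact set $K\subset(0,+\infty)$ with the following property. At every $x_0\in[0,1]$ the optimum $u_*$ is unique, and for every small $\eps$ there is a control $u$, with values in $K$, such that
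\[
\Ls(x_0;u)\le\eps,\qquad \int_0^T|u-u_*|\dd t\ \ge\ x(T)-x_*(T)\ \ge\ \omega_0(\eps),\qquad \|u-u_*\|\ge\omega_0(\eps).
\]

In \emph{ii)} and \emph{iii)}, $F$ is $C^\infty$ except at $x=1$, and $F'$ is H\"older continuous of every order less than one.
\end{theorem}

\begin{proof}
i) Put $\lambda:=\rho/\theta$, $\kappa:=\lambda^2-\rho\lambda>0$ and $\bar x:=\rho/\sqrt{2c\kappa}$. Take a smooth, concave, nondecreasing $G_0$ with $G_0(0)=0$ and $G_0=\rho/(2c\bar x)$ in $[\bar x/2,+\infty)$. Apply Lemma \ref{lem:completion} with $a=2\bar x$. The number \eqref{kappa} equals the chosen $\kappa$, and $\bar x$ is critical by Lemma \ref{lem:fast}. Optimal trajectories from $[0,\bar x)$ tend to $\bar x$, so Theorem \ref{thm:rates} gives the result.

\medskip
\emph{Construction for \emph{ii)} and \emph{iii)}.} Let $f_-,f_+$ be smooth functions on $[8,+\infty)$, each satisfying
\begin{equation}\label{f}
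f(l)\ge l^{-2},\qquad -f/4\le f'\le0,\qquad \lim_{l\to+\infty}f(l)=0 .
\end{equation}
For small $y>0$ put $l:=\log(1/y)$ and $m_\pm(y):=y/f_\pm(l)^2$, and let $m_\pm(0):=0$. Then
\begin{equation}\label{m}
0<m_\pm'(y)=\frac{1+2f_\pm'(l)/f_\pm(l)}{f_\pm(l)^2}\le\log^4(1/y).
\end{equation}
Moreover $m_\pm(y)/y$ increases to $+\infty$ as $y\downarrow0$. It follows that $\int_0^ym_\pm$ lies between $ym_\pm(y)/2$ and $ym_\pm(y)$.

Let $\alpha:=\rho/(2c)$. For small $y\ge0$ we prescribe
\[
G_0'(1-y)=\alpha+m_-(y),\qquad G_0'(1+y)=\alpha-m_+(y).
\]
We extend $G_0'$ to a continuous nonincreasing function on $[0,+\infty)$, smooth away from $1$, vanishing in $[2,+\infty)$, and such that $\int_0^1G_0'=(\rho+\alpha)/(2c)$. This is possible because $0<\alpha<(\rho+\alpha)/(2c)$. With $G_0(0)=0$, Lemma \ref{lem:completion} applies for $\bar x=1$ and $a=2$, and it provides $F\in\Sc$. By \eqref{m}, $F''$ belongs to every $L^p$ with $p<+\infty$, which gives the stated H\"older continuity.

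Near $1$ we have $\mp\psi(1\pm y)\asymp m_\pm(y)$. So the function $M(\pm y)$ of Lemma \ref{lem:local} increases with $y$ and is of order $y^2/f_\pm(l)^2$. In particular $M(\pm y)/y^2\to+\infty$. That lemma gives $E/M\to1$, and hence
\begin{equation}\label{gf}
g(1\pm y)\asymp y/f_\pm(l).
\end{equation}
For large $l_1<l_2$, the time that a solution of $\dot x=g(x)$ takes to travel between the points $1\pm e^{-l_1}$ and $1\pm e^{-l_2}$ is therefore
\begin{equation}\label{time}
\asymp\int_{l_1}^{l_2}f_\pm(l)\dd l .
\end{equation}

We always take $f_-(l)=l^{-2}$. Since $g$ is positive in $[0,1)$, an optimal trajectory from $x_0\in[0,1]$ is determined, by separation of variables, until it reaches $1$. By \eqref{time} this happens within a finite time $T_0$, independent of $x_0$.

\medskip
ii) Take $f_+(l)=l^{-2}$. By \eqref{time}, $1/g$ is integrable at the right of $1$. A solution of $\dot x=g(x)$ can thus rest at $1$ for any length of time, and then move towards $z$, remaining in $[1,z]$. All these trajectories are optimal, by \eqref{identity}.

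\medskip
iii) Choose $L_1=8$ and, recursively, $L_{n+1}\ge2L_n$ so large that
\begin{equation}\label{Ln}
\sqrt{\omega_0(\eps)}\le e^{-L_n}\qquad\text{whenever }\eps\le e^{-L_{n+1}} .
\end{equation}
The function
\[
f_+(l):=l^{-2}+\sum_{j\ge1}L_j^{-1}e^{-l/L_j}
\]
satisfies \eqref{f}, and its integral over $[8,+\infty)$ diverges. By \eqref{time}, no solution of $\dot x=g(x)$ leaves $1$ to the right. None leaves it to the left, where $g>0$. So the optimum at $x_0\in[0,1]$ is unique, and $x_*=1$ in $[T_0,+\infty)$. On the other hand, for every $n$,
\begin{equation}\label{six}
\int_{L_n}^{L_{n+2}}f_+\dd l\le\frac18+\sum_{j\le n}\frac{L_j}{L_n}+2+\sum_{j>n+2}\frac{L_{n+2}}{L_j}<6 .
\end{equation}

Given a small $\eps$, let $n$ be such that $e^{-L_{n+2}}<\eps\le e^{-L_{n+1}}$. Follow $x_*$ until time $T_0$, move linearly from $1$ to $1+\eps$ in unit time, and then follow a solution of $\dot x=g(x)$ in $[1,z]$. By Lemma \ref{lem:feedback}, the corresponding control takes its values in a fixed compact set $K\subset(0,+\infty)$. Its defect vanishes outside $[T_0,T_0+1]$, and there it is at most $C\eps\log^2(1/\eps)$ in absolute value, by \eqref{f} and \eqref{gf}. So \eqref{converse} gives
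\[
\Ls(x_0;u)\le C\eps^2\log^4(1/\eps)\le\eps .
\]
By \eqref{time} and \eqref{six}, the state passes $1+e^{-L_n}$ before a time $T$ which depends neither on $\eps$ nor on $x_0$. Since $F'\le0$, we have $\frac{\mathrm d}{\mathrm dt}|x-x_*|\le|u-u_*|$. Together with \eqref{Ln}, this yields
\[
\sqrt{\omega_0(\eps)}\le x(T)-x_*(T)\le\int_0^T|u-u_*|\dd t\le e^{\rho T}\|u-u_*\|.
\]
For small $\eps$ the left side exceeds $e^{\rho T}\omega_0(\eps)$, which completes the proof.
\end{proof}

\begin{rem}
The truncation levels in the localization lemmas of \cite{B1} tend to $0$ and to $+\infty$ as the time interval grows. On all sufficiently long intervals, those lemmas therefore leave the controls in Theorem \ref{thm:examples}\,iii) unchanged. So uniform localization yields no rate for the convergence of the states, even at a single fixed time.
\end{rem}

\appendix
\section*{Appendix}
\setcounter{section}{1}
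\setcounter{theorem}{0}

\begin{lemma}\label{lem:app}
Let $\alpha>0$ and $0<\sigma\le1/2$. Let $D:[0,+\infty)\to[0,1]$ be locally absolutely continuous, with $D(0)=0$ and $\dot D\le\alpha D+f$ almost everywhere, where $f\ge0$ and $\|f\|\le\sigma$. Then, with $C$ depending only on $\alpha$ and $\rho$,
\[
\|D\|\le C\,\Phi_\alpha(\sigma),\qquad
\Phi_\alpha(\sigma):=
\begin{cases}
\sigma&\text{if }\alpha<\rho,\\
\sigma\log(1/\sigma)&\text{if }\alpha=\rho,\\
\sigma^{\rho/\alpha}&\text{if }\alpha>\rho.
\end{cases}
\]
\end{lemma}

\begin{proof}
We have $D(t)\le\int_0^te^{\alpha(t-s)}f(s)\dd s$.

\textsc{Case I.} If $\alpha<\rho$, Fubini's theorem gives $\|D\|\le\sigma/(\rho-\alpha)$.

\textsc{Case II.} If $\alpha\ge\rho$, then $D(t)\le\min\{1,\sigma e^{\alpha t}\}$. With $\tau:=\alpha^{-1}\log(1/\sigma)$ we obtain
\[
\|D\|\le\sigma\int_0^\tau e^{(\alpha-\rho)t}\dd t+\frac{e^{-\rho\tau}}{\rho}\le C\,\Phi_\alpha(\sigma).\qedhere
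\]
\end{proof}

\end{document}
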